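\documentclass[12pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The ranks of quasidiagonal finite sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
N.\,P. Brown asked whether one can control the ranks of the almost commuting projections used in the finite section method. For quasidiagonal band operators of norm at most one we show that one can: a commutator of norm $\eps$ costs an extra rank which depends only on $\eps$ and the bandwidth. Our proof gives no formula for this bound, and an example shows that it is at least doubly exponential in $1/\eps$ once the bandwidth is $43$. For the band operators treated by Brown, with norm and bandwidth fixed, the optimal worst-case rate in terms of the rank $n$ has order $\log\log n/\log n$. For a bounded self-adjoint operator, the least asymptotic value of rank times commutator norm, along projections tending strongly to the identity, is one quarter of the integral of the absolutely continuous multiplicity.
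\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

This paper takes up a question from \cite[Section 7]{brown}: how large must a finite section be if it is to almost reduce the operator?

A bounded operator $T$ on a separable Hilbert space is \emph{quasidiagonal} if $\|[T,P_n]\|\to0$ for some finite rank projections $P_n$ tending strongly to the identity. Brown showed that the sections $P_nTP_n$ then approximate $T$ well, and he bounded several of the errors in terms of $\|[T,P_n]\|$. The size of the computation is the rank of $P_n$, so the method is only as good as the relation between these two numbers. For periodic tri-diagonal operators he obtained commutators of order $1/\rank P_n$. He also wrote down projections for two larger classes of band operators, one unilateral and one bilateral. Their ranks depend on how far out one must go to find a small weight, or two matching strings of entries, and can grow arbitrarily fast \cite[Remarks 7.2 and 8.4]{brown}. We determine how far these results can be improved.

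Section 2 fixes notation and states the known results that we use.

In Section 3 we show that quasidiagonality of band operators is automatically uniform. There is a number $R(d,\eps)$ such that, for every quasidiagonal contraction $T$ of bandwidth $d$ and every $m$, the first $m$ basis vectors lie in the range of a projection $P$ with
$$\rank P\le m+R(d,\eps),\qquad \|[T,P]\|\le\eps .$$
Moreover, $T$ is within $\eps$ of an operator generating a C$^*$-algebra of dimension at most $R(d,\eps)$. For band operators, this makes uniform the solution of Herrero's approximation problem in \cite{brown:Herrero,dadarlat}. The argument gives no formula for $R$.

Sections 4 and 5 settle the rate for Brown's two classes. With norm and bandwidth fixed, rank $n$ always suffices for a commutator of order
$$\frac{\log\log n}{\log n},$$
and each class contains a weighted shift for which no sequence of projections tending strongly to the identity does better.

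Section 6 contains our main example, which shows that general band operators are exponentially worse. It is a quasidiagonal band operator for which every such sequence eventually satisfies
$$\|[T,P]\|\ \ge\ c\,\frac{\log\log\log \rank P}{\log\log \rank P}.$$
Thus $R(d,\eps)\ge\exp\exp(c'\eps^{-1}\log\eps^{-1})$ for $d\ge43$ and small $\eps$. It also follows that no method which keeps the sections banded, as those of \cite{brown} do, can handle all quasidiagonal band operators. We do not know whether $R$ has a doubly exponential upper bound.

In Section 7 we turn to bounded self-adjoint operators, where there is an exact answer. If $m(x)$ is the multiplicity function of the absolutely continuous part of $T$, then
$$\min_{P_n\to I}\ \liminf_{n\to\infty}\ \rank(P_n)\,\|[T,P_n]\|=\frac14\int_\R m(x)\,dx ,$$
the minimum being over strongly convergent sequences of finite rank projections. In particular, Brown's order $1/\rank P_n$ for periodic operators cannot be improved.

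The closest earlier result to this formula is Voiculescu's theorem that the trace class quasicentral modulus of $T$ is $\frac1\pi\int m$ \cite{voiculescu}. It gives the lower bound with $\frac1{2\pi}$ in place of $\frac14$. Our upper bounds rest on Berg's technique \cite{berg,berg-davidson}, and the idea of combining it with cycles of approximate orbits goes back to Pimsner \cite{pimsner}. We know of no earlier rank bound covering all quasidiagonal band operators of a given bandwidth. Our lower bounds concern almost commuting projections only. For other ways of approximating spectra of band operators, see \cite{brown:PV,CCL}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation, definitions and known results}

Projections are orthogonal, $P^\perp=I-P$, and $C^*(T)$ is the unital C$^*$-algebra generated by $T$. We write $\delta_1,\delta_2,\ldots$ for the canonical basis of $l^2(\N)$, $F_m$ for the projection onto the span of $\delta_1,\ldots,\delta_m$, and $E_{kl}$ for matrix units. As in \cite[Remark 8.3]{brown}, sequences of projections need not be increasing. Our lower bounds therefore apply in particular to filtrations.

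We constantly use the identity
\begin{equation}\label{eq:corner}
\|[T,P]\|=\max\{\|P^\perp TP\|,\|P^\perp T^*P\|\},
\end{equation}
which implies $\|[T,P]\|\le\|[T',P]\|+\|T-T'\|$.

\begin{defn}
\begin{enumerate}
\item A matrix has \emph{bandwidth $d$} if its $(i,j)$ entry vanishes whenever $|i-j|>d$.
\item An operator $T$ on $H$ has \emph{banded sections of width $d$} if there are finite rank projections $Q_k\to I$ strongly such that $\|[T,Q_k]\|\to0$ and each $Q_kTQ_k$ has bandwidth $d$ in some ordered orthonormal basis of $Q_kH$.
\end{enumerate}
\end{defn}

Listing $\Z$ as $0,1,-1,2,-2,\ldots$ turns a bilateral operator of bandwidth $d$ into a unilateral one of bandwidth $2d$. So we state general results for $l^2(\N)$ only.

The operators of \cite[Sections 7 and 8]{brown} have banded sections. In the unilateral case the $Q_k$ used there are coordinate projections. In the bilateral case, Berg's basis has one vector supported in each residue class modulo $\rank Q_k$. If $T$ has bandwidth $p$, listing the residues as $0,1,-1,\ldots$ gives $Q_kTQ_k$ bandwidth $2p+1$.

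\begin{lem}\label{lem:perturb}
Let $F$ be a finite rank projection and let $P_k$ be projections with $\|P_k^\perp F\|\to0$. Then there are unitaries $U_k$ with $\|U_k-I\|\to0$ and $U_kP_kU_k^*\ge F$ for large $k$.
\end{lem}

Indeed, the projections onto $P_kFH$ converge to $F$ in norm, and close projections are conjugate by a unitary close to $I$. We also need three known theorems.

\begin{thm}[\cite{brown:Herrero,dadarlat}]\label{thm:herrero}
If $T$ is quasidiagonal and $C^*(T)$ is exact, then $T$ is a norm limit of operators generating finite dimensional C$^*$-algebras.
\end{thm}

Band operators generate exact C$^*$-algebras; see \cite[Section 6]{brown}.

\begin{thm}[Dickson's lemma \cite{dickson}]\label{thm:dickson}
Every set $A$ of $k$-tuples of non-negative integers has a finite subset $A_0$ such that each element of $A$ dominates some element of $A_0$ in every coordinate.
\end{thm}

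\begin{thm}[Szeg\H{o}; see \cite{GS}]\label{thm:szego}
Let $\Sigma\subset[0,2\pi]$ be measurable and $0<\eta<1$. The $n\times n$ Toeplitz matrix with symbol $1_\Sigma$ has $n|\Sigma|/2\pi+o(n)$ eigenvalues greater than $1-\eta$.
\end{thm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Uniform Existence Result}

The key observation is that, up to a small error and a unitary equivalence, a band operator is determined by finitely many counts.

Fix integers $d\ge1$ and $L\ge5$. The triples $(a,b,c)$ of $d\times d$ contractions form the unit ball of a real normed space of dimension $6d^2$. By comparing volumes, this ball has a $1/L$-net $\mathcal N$ with at most $(3L)^{6d^2}$ elements. The elements $\alpha=(a^\alpha_l,b^\alpha_l,c^\alpha_l)_{l=1}^L$ of $\Omega=\mathcal N^L$ will be called \emph{types}. Put
$$N=|\Omega|\le(3L)^{6d^2L},\qquad D=N^2(NLd)^2 .$$

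\begin{defn}
A \emph{model} is a countable set $J$ with a map $\omega:J\to\Omega$ and an injection $s:J\to J$ whose range omits at most one point. An omitted point is called the \emph{root}. Let $\hat s$ be the isometry of $l^2(J)$ induced by $s$, and let $z_\alpha$ be the projection onto $l^2(\omega^{-1}(\alpha))$. The \emph{operator} of the model acts on $l^2(J)\otimes\C^L\otimes\C^d$ and is
\begin{equation}\label{eq:model}
\begin{split}
M={}&\sum_{\alpha}\sum_{l\le L}z_\alpha\otimes E_{ll}\otimes a_l^\alpha\\
&+\sum_\alpha\sum_{l<L}z_\alpha\otimes\big(E_{l+1,l}\otimes b_l^\alpha+E_{l,l+1}\otimes c_l^\alpha\big)\\
&+\sum_\alpha\big(\hat sz_\alpha\otimes E_{1L}\otimes b_L^\alpha+z_\alpha\hat s^*\otimes E_{L1}\otimes c_L^\alpha\big).
\end{split}
\end{equation}
The \emph{count} of the model is the function $\nu:\Omega^2\to\{0,1,\ldots,\infty\}$ given by
$$\nu(\alpha,\beta)=\#\{j\in J:\ \omega(j)=\alpha,\ \omega(s(j))=\beta\}.$$
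\end{defn}

In words, each $j$ carries a block tri-diagonal matrix with $L$ diagonal blocks, and its last block is coupled to the first block of $s(j)$.

A contraction $T$ of bandwidth $d$ on $l^2(\N)$ is block tri-diagonal with $d\times d$ blocks. Rounding the blocks to $\mathcal N$ shows that $T$ is within $3/L$ of the operator of a model with $J=\N$ and $s(j)=j+1$. We fix one such model and call its count $\nu_T$. In the same way, a contraction of bandwidth $d$ and finite size $nLd$ is within $3/L$ of the operator of a rootless model with $J=\Z/n\Z$.

The next lemma is Berg's technique, applied at all places at once.

\begin{lem}\label{lem:exchange}
Suppose two models have the same count, and either both are rootless or their roots have the same type. Then their operators satisfy $\|VMV^*-M'\|\le8/L$ for some unitary $V$. In the rooted case, $V$ takes the first $d$ basis vectors at one root to those at the other.
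\end{lem}

\begin{proof}
Since the counts agree, there is a bijection $\phi:J\to J'$ with $\omega'(\phi(j))=\omega(j)$ and $\omega'(s'(\phi(j)))=\omega(s(j))$. Define $\psi:J\to J'$ by $\psi(s(j))=s'(\phi(j))$, sending root to root if there is one. Then $\psi$ is also a type-preserving bijection.

Let $u_1,u_L:l^2(J)\to l^2(J')$ be the unitaries induced by $\psi$ and $\phi$ respectively, so that $u_1\hat su_L^*=\hat s'$. The unitary $u_Lu_1^*$ commutes with every $z'_\alpha$. Hence it equals $e^{ih}$, where $h=h^*$ commutes with every $z'_\alpha$ and $\|h\|\le\pi$. Put
$$u_l=e^{ih(l-1)/(L-1)}u_1,\qquad V=\sum_{l=1}^Lu_l\otimes E_{ll}\otimes I .$$
Since $u_lz_\alpha u_l^*=z'_\alpha$, conjugation by $V$ carries the first and third lines of \eqref{eq:model} exactly to those of $M'$. The second line is the sum of two contractions. They are carried to the corresponding parts of $M'$ multiplied by $e^{\pm ih/(L-1)}$. The error is therefore at most $2\pi/(L-1)\le8/L$. The last assertion holds because $\psi$ preserves roots.
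\end{proof}

We regard $\Omega^2$ as the edge set of a directed graph, with loops, on $\Omega$. A \emph{circulation} is a function $\mu:\Omega^2\to\{0,1,2,\ldots\}$ whose inflow equals its outflow at every vertex.

\begin{lem}\label{lem:cycles}
Every circulation is the count of a finite rootless model whose operator $Z$ satisfies $\dim C^*(Z)\le D$.
\end{lem}

\begin{proof}
The support of a non-zero circulation contains a simple cycle. Subtracting the largest possible multiple of this cycle leaves a circulation with smaller support. So $\mu$ is a sum of multiples of at most $N^2$ simple cycles. Each simple cycle is the count of a rootless model with at most $N$ points. For the disjoint union of these models, taken with multiplicities, $Z$ is a direct sum of copies of at most $N^2$ matrices, each of size at most $NLd$.
\end{proof}

\begin{prop}\label{prop:finite}
Every set $\mathcal S$ of contractions of bandwidth $d$ on $l^2(\N)$ has a finite subset $\mathcal S_0$ with the following property. For each $T\in\mathcal S$ there are $S\in\mathcal S_0$, a finite matrix $Z$ with $\dim C^*(Z)\le D$, and a unitary $V$ such that
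$$\|T-V(S\oplus Z)V^*\|\le14/L\quad\text{and}\quad V(\delta_i\oplus0)=\delta_i\quad(i\le d).$$
\end{prop}

\begin{proof}
Divide $\mathcal S$ into finitely many classes according to the type of the root and the set $\mathcal E$ of edges on which $\nu_T=\infty$. It suffices to treat one class. By Theorem \ref{thm:dickson}, it has a finite subset $\mathcal S_0$ such that each $T$ in the class satisfies $\nu_S\le\nu_T$ for some $S\in\mathcal S_0$.

Put $\mu=\nu_T-\nu_S$ off $\mathcal E$ and $\mu=0$ on $\mathcal E$. Consider a vertex that does not meet $\mathcal E$. For both $\nu_S$ and $\nu_T$, outflow minus inflow there is $1$ if the vertex is the type of the root, and $0$ otherwise. Hence $\mu$ is balanced at such vertices.

The walk $\omega(1),\omega(2),\ldots$ of $T$ eventually uses only edges of $\mathcal E$, and it uses each of them infinitely often. So $\mathcal E$ is strongly connected. The imbalances of $\mu$ sum to zero, and we can therefore turn $\mu$ into a circulation by adding finitely many paths in $\mathcal E$. We still have $\nu_S+\mu=\nu_T$, because both sides are infinite on $\mathcal E$.

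Take the model for $\mu$ given by Lemma \ref{lem:cycles}. Its disjoint union with the model of $S$ has the same count and root type as the model of $T$. Lemma \ref{lem:exchange} and the two roundings give the bound $8/L+6/L$.
\end{proof}

\begin{thm}[Uniform Ranks]\label{thm:uniform}
For every $d\in\N$ and $\eps>0$ there is a number $R=R(d,\eps)$ such that the following hold for every quasidiagonal contraction $T$ of bandwidth $d$ on $l^2(\N)$.
\begin{enumerate}
\item For every $m$ there is a projection $P\ge F_m$ with $\rank P\le m+R$ and $\|[T,P]\|\le\eps$.
\item There is an operator $T'$ with $\|T-T'\|\le\eps$ and $\dim C^*(T')\le R$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose $L\geq 5$ with $14/L\le\eps/2$, and apply Proposition \ref{prop:finite} to the set $\mathcal S$ of all quasidiagonal contractions of bandwidth $d$.

(1) For each $S\in\mathcal S_0$, Lemma \ref{lem:perturb} gives a finite rank projection $Q_S\ge F_d$ with $\|[S,Q_S]\|\le\eps/2$. Let $R$ be at least the largest of their ranks. For $T\in\mathcal S$, the projection $V(Q_S\oplus0)V^*$ dominates $F_d$, has rank at most $R$, and has commutator with $T$ of norm at most $\eps$.

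Now let $T_m$ be the compression of $T$ to the span of $\delta_{m+1},\delta_{m+2},\ldots$. If $P\ge F_{m+d}$, then $P^\perp TF_m=P^\perp T^*F_m=0$, so \eqref{eq:corner} gives
$$\|[T,P]\|=\|[T_m,P-F_m]\|.$$
Together with Lemma \ref{lem:perturb}, this shows that $T_m$ is quasidiagonal. Apply the previous paragraph to $T_m$ and add $F_m$ to the resulting projection.

(2) For each $S\in\mathcal S_0$, Theorem \ref{thm:herrero} gives $S'$ with $\|S-S'\|\le\eps/2$ and $\dim C^*(S')<\infty$. Put $T'=V(S'\oplus Z)V^*$. Then $\|T-T'\|\le\eps$ and $\dim C^*(T')\le D+\max_{S\in\mathcal S_0}\dim C^*(S')$. Enlarge $R$ accordingly.
\end{proof}

\begin{rem}
The proof does not identify $\mathcal S_0$, which is why it gives no formula for $R$. Note also that only the rank of $P$ is bounded. Its range may involve basis vectors that lie arbitrarily far out.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
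\section{Banded Sections and Rates of Convergence}

When $T$ has banded sections, Dickson's lemma can be avoided and the bound becomes explicit. It does not depend on the sizes of the given sections.

\begin{thm}[Upper Bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $T$ be a contraction with banded sections of width $d$, let $n\ge n_0(d)$, and let $F$ be a projection of rank at most $\sqrt n$. Then there is a projection $P\ge F$ with
$$\rank P\le n,\qquad\|[T,P]\|\le Cd^2\,\frac{\log\log n}{\log n}.$$
\end{thm}

\begin{proof}
Fix $L\ge5$ and let $Q_k$ give the banded sections. Let $B_k=Q_kTQ_k\oplus0$ act on $Q_kH\oplus K_k$, where $\dim K_k<Ld$ is chosen to make the total dimension a multiple of $Ld$. Then $B_k$ is within $3/L$ of the operator of a finite rootless model, and the count of such a model is a circulation. By Lemmas \ref{lem:exchange} and \ref{lem:cycles}, there is a matrix $B_k'$ with $\|B_k-B_k'\|\le11/L$ and $\dim C^*(B_k')\le D$.

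The subspace $C^*(B'_k)(Q_kFH\oplus K_k)$ reduces $B_k'$ and contains $K_k$. Its projection is thus $P_k\oplus I$ for some $P_k\le Q_k$, and
$$\rank P_k\le D(\sqrt n+Ld),\qquad\|[T,P_k]\|\le11/L+\|[T,Q_k]\|.$$
Also $\|P_k^\perp F\|\le\|Q_k^\perp F\|\to0$. For large $k$, Lemma \ref{lem:perturb} gives $P\ge F$ of the same rank as $P_k$ with $\|[T,P]\|\le12/L$.

Finally, $2LdD\le\exp(C_0d^2L\log L)$ for an absolute constant $C_0\ge1$. Take $L=\lfloor\log n/(2C_0d^2\log\log n)\rfloor$, which is at least $5$ for large $n$. Then $2LdD\le\sqrt n$, and so $\rank P\le n$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weighted Shifts}

We now show that Theorem \ref{thm:upper} is sharp. The idea is to write the words of an error correcting code into the weights, so that an almost commuting projection cannot confuse them.

For an odd prime $q$, let $\mathcal C_q\subset\{0,\ldots,q-1\}^q$ be the Reed--Solomon code \cite{RS} consisting of the tables of values $(w(0),\ldots,w(q-1))$ of polynomials over $\Z/q\Z$ of degree less than $q/2$. It has $q^{(q+1)/2}$ words, and two distinct words agree in fewer than $q/2$ places. List the words of all these codes as $w_1,w_2,\ldots$ in order of increasing length, and let $q_j$ be the length of $w_j$. By Bertrand's postulate, $q_{j+1}\le2q_j$, and for every large $y$ there is an odd prime $q$ with
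\begin{equation}\label{eq:prime}
q\le\frac{8\log y}{\log\log y},\qquad|\mathcal C_q|\ge2y .
\end{equation}

\begin{defn}
Let $X$ be a direct sum of finite, unilateral or bilateral weighted shifts with weights in $[0,\frac12]\cup[1,\sqrt2]$. Cutting at the weights in $[0,\frac12]$ divides the basis into segments. A segment $\xi_0,\ldots,\xi_{q_j}$ with
$$X\xi_l=\sqrt{1+w_j(l)/q_j}\ \xi_{l+1}\qquad(0\le l<q_j)$$
is a \emph{cell of level $j$}, with \emph{head} $\xi_0$ and \emph{tail} $\xi_{q_j}$. We call $X$ \emph{coded} if every finite segment with more than one vector is a cell.
\end{defn}

For coded $X$, let $W$ be obtained by changing the weights in $[0,\frac12]$ to $0$ and the others to $1$. Let $e_j$ be the projection onto the span of the heads of all cells of level $j$. When a projection $P$ is fixed, we write $\partial(x)=\|[x,P]\|$. This is a seminorm satisfying $\partial(x^*)=\partial(x)$ and $\partial(xy)\le\partial(x)\|y\|+\|x\|\partial(y)$. In this section and the next, implied constants are absolute.

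\begin{lem}\label{lem:read}
If $X$ is coded and $P$ is a projection with $\partial(X)\le\eps$, then $\partial(W)=O(\eps)$ and $\partial(e_j)=O(q_j\eps)$.
\end{lem}

\begin{proof}
For self-adjoint $A$ we have $\partial(e^{itA})\le|t|\partial(A)$. Fourier inversion then gives $\partial(g(A))\le C_g\partial(A)$ for smooth compactly supported $g$. Fix such a $g$ which vanishes on $[0,\frac14]$ and equals $t^{-1/2}$ on $[1,2]$. Then $W=Xg(X^*X)$, which proves the first claim.

Put $q=q_j$. The projection onto the heads of the cells with $q+1$ vectors is
$$p=(I-WW^*)\big(W^{*q}W^q-W^{*(q+1)}W^{q+1}\big),$$
so $\partial(p)=O(q\eps)$. For $0\le a<q$ put
$$y_a=\frac1q\sum_{k=0}^{q-1}\exp\big(2\pi ik(X^*X-a/q)\big).$$
This is a diagonal contraction with $\partial(y_a)=O(q\eps)$. On a basis vector where $X^*X=1+b/q$, with $b\in\{0,\ldots,q-1\}$, it equals $1$ if $b=a$ and $0$ otherwise. Hence
$$A=p\cdot\frac1q\sum_{l=0}^{q-1}W^{*l}y_{w_j(l)}W^l$$
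is diagonal and $\partial(A)=O(q\eps)$. Its value at the head of a cell of level $i$ with $q_i=q$ is the proportion of places where $w_i$ and $w_j$ agree, and its other values are $0$. So $A$ is self-adjoint with spectrum in $[0,\frac12]\cup\{1\}$. Therefore $e_j=g_1(A)$, where $g_1$ is a fixed smooth compactly supported function vanishing on $[0,\frac12]$ with $g_1(1)=1$.
\end{proof}

Let $X_+$ be the unilateral shift made of one cell of each level $1,2,3,\ldots$, in this order, in which the tail of the $j$th cell is sent to $1/q_j$ times the next head. A subsequence of its weights tends to zero, so it belongs to the class of \cite[Section 7]{brown}.

Let $X_\pm$ be the bilateral shift obtained by putting the weights $\ldots,1,1,1,\frac12$ in front of those of $X_+$. Each $\mathcal C_q$ contains the zero word, so arbitrarily long strings of ones occur on both sides. Thus $X_\pm$ is block balanced and belongs to the class of \cite[Section 8]{brown}. In both cases $\delta_1$ is the head of the first cell.

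\begin{thm}[Lower Bound]\label{thm:shift}
Let $X$ be $X_+$ or $X_\pm$. There is $c>0$ such that, for all large $n$, every projection $P$ with $\rank P\le n$ and $\langle P\delta_1,\delta_1\rangle>\frac12$ satisfies
$$\|[X,P]\|\ge c\,\frac{\log\log n}{\log n}.$$
\end{thm}

\begin{proof}
Put $\eps=\|[X,P]\|$ and take $q$ as in \eqref{eq:prime} with $y=n$. It suffices to rule out $q\eps\le c_0$ for a small absolute constant $c_0$.

Let $x_j$ be the diagonal entry of $P$ at the head of the $j$th cell. Since $e_j$ has rank one, $x_j(1-x_j)=\partial(e_j)^2$. If $q\eps\le c_0$ and $c_0$ is small, Lemma \ref{lem:read} shows that $x_j\notin[\frac14,\frac34]$ whenever $q_j\le q$. On the other hand, if $X\delta_i=\alpha\delta_{i+1}$ then
$$\langle(PX-XP)\delta_i,\delta_{i+1}\rangle=\alpha\big(\langle P\delta_{i+1},\delta_{i+1}\rangle-\langle P\delta_i,\delta_i\rangle\big).$$
Between consecutive heads there are $q_j$ weights of size at least $1$ and one weight $1/q_j$. Hence $|x_{j+1}-x_j|\le2q_j\eps<\frac12$ when $q_j\le q$. As $x_1>\frac12$, it follows that $x_j>\frac34$ whenever $q_j\le q$. Then $\rank P=\Tr P\ge\frac34|\mathcal C_q|>n$, a contradiction.
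\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Band Operator Requiring Doubly Exponential Rank}

In the last section each code word forced about one more dimension into $P$. We now arrange for each code word to double the number of dimensions required.

A \emph{string} of level $j$ and length $\ell\in\{2,3,\ldots,\infty\}$ consists of $\ell$ cells of level $j$. The operator $X$ sends each tail to $\frac12$ times the next head, and it sends the last tail, if there is one, to $0$. The \emph{start} of a string is its first head. The \emph{end} of a finite string is its last head.

A \emph{family} of level $j$ and length $\ell<\infty$ consists of three strings of length $\ell$: a \emph{parent} of level $j$, and two \emph{children} of level $j+1$, numbered $0$ and $1$. For $a=0,1$, the operator $B_a$ sends the start of the parent to $1/q_j$ times the start of child $a$, and the end of the parent to $1/q_j$ times the end of child $a$.

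Let $H_0$ be the direct sum of one infinite string of level $1$, called the \emph{ray}, and countably infinitely many copies of every family. Let $B_a$ vanish on all basis vectors other than starts and ends of parents. On $H_0\otimes\C^4$ put
$$T=\begin{pmatrix}I&0&0&0\\0&2I&0&0\\0&0&3I&0\\0&0&0&4I\end{pmatrix}
+i\begin{pmatrix}0&I&X&B_0\\I&0&I&B_1\\X^*&I&0&I\\B_0^*&B_1^*&I&0\end{pmatrix}.$$

We order the basis as follows. Give the vector $\xi_l$ in the $i$th cell of a string of level $j$ the position $i+l/(q_j+1)$, and sort each family by position. In a family of level $j$, the operators $B_a$ preserve position and $X$ increases it by at most $1/(q_j+1)$. Since $q_{j+1}\le2q_j$, a closed interval of that length contains at most two positions from each string. So $X,B_0,B_1$ have bandwidth $5$ on every family. List the families one after another on the even sites, and put the ray on the odd sites. The three operators now have bandwidth $10$, so $T$ has bandwidth $43$. Its first basis vector $\delta_1$ is the start of the ray in the first copy of $H_0$.

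\begin{lem}\label{lem:qd}
$T$ is quasidiagonal.
\end{lem}

\begin{proof}
Fix $k\ge2$. For each binary word $\tau$ of length $|\tau|<k$, including the empty word, choose a family $G_\tau$ of level $|\tau|+1$ and length $k$. Choose them distinct, and not among the first $k$ families. Let $\pi_\tau$ be the parent of $G_\tau$, and let $\kappa_{\tau0},\kappa_{\tau1}$ be its children. Let $\kappa_\emptyset$ consist of cells $k+1,\ldots,2k$ of the ray.

For $|\tau|<k$, both $\kappa_\tau$ and $\pi_\tau$ consist of $k$ cells of level $|\tau|+1$. Write $\kappa_\tau(i,l)$ and $\pi_\tau(i,l)$ for the vector $\xi_l$ in their $i$th cells, and put
$$v_\tau(i,l)=\cos\theta\ \kappa_\tau(i,l)+\sin\theta\ \pi_\tau(i,l),\qquad
\theta=\begin{cases}\frac\pi2\cdot\frac{i-1}{k-1},&|\tau|\text{ even},\\[3pt]\frac\pi2\cdot\frac{k-i}{k-1},&|\tau|\text{ odd}.\end{cases}$$
These vectors are orthonormal. Let $Q_k$ project onto the span of these vectors, the first $k$ cells of the ray, and the first $k$ families. Then $Q_k\to I$ strongly.

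The angle $\theta$ is constant on each cell. Moreover, $v_\emptyset$ begins in the ray, just after its $k$th cell, and finishes in $\pi_\emptyset$. So $X$ and $X^*$ lead out of the range of $Q_k$ only when passing between consecutive cells of some $v_\tau$. The resulting components orthogonal to that range are mutually orthogonal and have norm $\frac12\sin\frac{\pi}{2(k-1)}$. Hence $\|[X,Q_k]\|\le1/(k-1)$.

Every start and every end lies in the range or the kernel of $Q_k$. If $|\tau|<k-1$ is even, the three ends in $G_\tau$ lie in the range and the three starts lie in the kernel. If $|\tau|<k-1$ is odd, the reverse holds. So $B_a$ commutes with $Q_k$ except on the families $G_\tau$ with $|\tau|=k-1$, and $\|[B_a,Q_k]\|\le1/q_k$. Therefore $\|[T,Q_k\otimes I]\|\to0$.
\end{proof}

The binary tree in this proof cannot be avoided. To see this we use the standard way of extracting integers from almost commuting projections; see \cite{moradi} for a recent use. Given a finite rank projection $P$ and any projection $e$, let $r(e)$ be the number of eigenvalues of $PeP$ that exceed $\frac12$.

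\begin{lem}\label{lem:integer}
\begin{enumerate}
\item If $v$ is a partial isometry with $\partial(v)\le\frac18$, then $r(v^*v)=r(vv^*)$.
\item If $e,f$ are projections with $ef=0$ and $\partial(e),\partial(f)\le\frac1{16}$, then $r(e+f)=r(e)+r(f)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $e$ be $v^*v$ or $vv^*$. Then $\|PeP-(PeP)^2\|=\partial(e)^2\le\frac1{16}$, so $PeP$ has no eigenvalue in $[\frac14,\frac34]$. Put $y=PvP$. The matrices $y^*y$ and $yy^*$ have the same eigenvalues, and they are within $\frac1{64}$ of $Pv^*vP$ and $Pvv^*P$ respectively. Weyl's inequality gives (1). For (2), apply (1) with the projection $P\oplus P$ and $v=\left(\begin{smallmatrix}e&f\\0&0\end{smallmatrix}\right)$.
\end{proof}

\begin{thm}[Doubly Exponential Rank]\label{thm:double}
For the quasidiagonal band operator $T$ above, there is $c>0$ such that the following hold. In (1) and (2), $P$ is any finite rank projection with $\langle P\delta_1,\delta_1\rangle>\frac12$.
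\begin{enumerate}
\item For all small $\eps$, if $\|[T,P]\|\le\eps$ then $\rank P\ge\exp\exp(c\,\eps^{-1}\log\eps^{-1})$.
\item For all large $n$, if $\rank P\le n$ then $\|[T,P]\|\ge c\,\dfrac{\log\log\log n}{\log\log n}$.
\item $T$ does not have banded sections of any width.
\end{enumerate}
\end{thm}

\begin{proof}
We show that, for a small absolute constant $c_0$ and every odd prime $q$,
\begin{equation}\label{eq:double}
q\,\|[T,P]\|\le c_0\quad\Longrightarrow\quad\rank P\ge2^{|\mathcal C_q|-1}.
\end{equation}
Then (1) follows by choosing $q$ between $c_0/(2\eps)$ and $c_0/\eps$, and (2) follows from \eqref{eq:prime} with $y=\log n$. Statement (3) follows from (2) and Theorem \ref{thm:upper}.

Put $\eps=\|[T,P]\|$. The projections $I\otimes E_{ll}$ are polynomials in the real part of $T$. Cutting the imaginary part by them gives the operators $I\otimes E_{l,l+1}$, and hence all matrix units. So $X\otimes E_{11}$ and $B_a\otimes E_{11}$ are fixed polynomials in $T$ and $T^*$. We denote them again by $X$ and $B_a$. Then $X$ is coded, and $\partial(X)$ and $\partial(B_a)$ are $O(\eps)$.

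Let $k\ge|\mathcal C_q|$ be the number of words of length at most $q$, and let $j\le k$. Let $s_j$ and $t_j$ be the projections onto the starts and the ends of all strings of level $j$. Let $s_j'$ and $t_j'$ be the corresponding projections for parents only.

The operator $v_j=2XW^{q_j}e_j$ sends each head of level $j$ to the next head in its string, if there is one. It is a partial isometry with
\begin{equation}\label{eq:ends}
v_j^*v_j=e_j-t_j,\qquad v_jv_j^*=e_j-s_j ,
\end{equation}
and $\partial(v_j)=O(q\eps)$ by Lemma \ref{lem:read}. Next,
$$b_{a,j}=q_jB_ae_j=q_je_{j+1}B_a=e_{j+1}(q_jB_a)e_j$$
is a partial isometry, and
$$[b_{a,j},P]=[e_{j+1},P]\,b_{a,j}+q_je_{j+1}[B_a,P]e_j+b_{a,j}[e_j,P].$$
Hence $\partial(b_{a,j})=O(q\eps)$. The partial isometry $b_{a,j}s_j$ has initial projection $s_j'$, and its range is spanned by the starts of the children of level $j+1$ numbered $a$. The same holds for $b_{a,j}t_j$, with ends in place of starts.

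Every projection and partial isometry just mentioned is built from boundedly many of the $e_j$, $v_j$ and $b_{a,j}$, so its commutator with $P$ is $O(q\eps)$. If $c_0$ is small, Lemma \ref{lem:integer} applies to all of them. From \eqref{eq:ends} we get $r(s_j)=r(t_j)$. Every string of level $j+1$ is a parent or a child, so for $j<k$ we also get
$$r(s_{j+1})=r(s'_{j+1})+2r(s'_j),\qquad r(t_{j+1})=r(t'_{j+1})+2r(t'_j).$$
Thus the integers $x_j=r(t_j')-r(s_j')$ satisfy $x_{j+1}=-2x_j$.

The only string of level $1$ that is not a parent is the ray, which has a start but no end. So $t_1=t_1'$, while $s_1-s_1'$ is the projection onto $\C\delta_1$. The hypothesis on $P$ says that $r(s_1-s_1')=1$, and hence $x_1=1$. It follows that $\rank P\ge|x_k|=2^{k-1}$, which proves \eqref{eq:double}.
\end{proof}

\begin{rem}
Applying (1) to $T/\|T\|$ gives the lower bound for $R(d,\eps)$ stated in the introduction. We have not tried to reduce the bandwidth $43$. We do not know whether $R(d,\eps)\le\exp\exp(C_d\,\eps^{-1}\log\eps^{-1})$ for small $\eps$, or even whether $R$ has a computable upper bound.
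\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Berg's Technique and Self-Adjoint Operators}

Berg's technique turns vectors through a right angle in small steps. We finish by showing that this right angle is unavoidable. For projections $P$ and $G$, with $P$ of finite rank, put
$$\Phi(P,G)=\Tr f(PGP),\qquad f(\lambda)=\arcsin\sqrt\lambda .$$
Note that $f'(\lambda)=1/\big(2\sqrt{\lambda(1-\lambda)}\big)$. The following lemma is a form of the familiar Lipschitz property of principal angles.

\begin{lem}\label{lem:angle}
If $K$ is bounded and self-adjoint, then
$$|\Phi(P,e^{iK}Ge^{-iK})-\Phi(P,G)|\le\rank(P)\,\|[K,P]\|.$$
\end{lem}

\begin{proof}
Put $G_t=e^{itK}Ge^{-itK}$. By Rellich's theorem \cite[Section II.6]{kato}, the eigenvalues and unit eigenvectors of $PG_tP$ on $PH$ can be chosen analytic in $t\in\R$. Let $\lambda$ and $x$ be such a pair. Then $G_tx=\lambda x+y$, where $y\perp PH$ and $\|y\|^2=\lambda(1-\lambda)$. Hence
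$$|\lambda'|=|\langle[K,G_t]x,x\rangle|=2|\operatorname{Im}\langle y,Kx\rangle|\le2\sqrt{\lambda(1-\lambda)}\,\|[K,P]\|.$$
Unless $\lambda$ is constant, it takes the values $0$ and $1$ only at isolated points. So $f\circ\lambda$ is Lipschitz with constant $\|[K,P]\|$. Now sum over the eigenvalues.
\end{proof}

For the bilateral shift $U$ on $l^2(\Z)$, Berg's construction is exactly optimal at every rank.

\begin{prop}
Among projections $P$ of rank $n$ with $P\delta_0=\delta_0$, the minimum of $\|[U,P]\|$ is $\sin\frac\pi{2n}$.
\end{prop}

\begin{proof}
Let $G$ project onto the span of the $\delta_j$ with $j<0$. Passing from $PGP$ to $PUGU^*P$ changes one eigenvalue from $0$ to $1$ and leaves the others fixed. So $\Phi(U^*PU,G)-\Phi(P,G)=\pi/2$. Suppose $\|[U,P]\|=\|U^*PU-P\|=\sin\theta$ with $0\le\theta<\pi/2$. The direct rotation between these two projections \cite{DK} gives $K=K^*$ with $\|K\|=\theta$ and $U^*PU=e^{-iK}Pe^{iK}$. By Lemma \ref{lem:angle}, $\pi/2\le n\theta$.

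For equality, take the span of $v_j=\cos\frac{j\pi}{2n}\,\delta_j+\sin\frac{j\pi}{2n}\,\delta_{j-n}$ for $0\le j<n$, and note that the same formula gives $v_n=v_0$. These vectors are supported in different residue classes modulo $n$, and $Uv_j$ makes the angle $\frac{\pi}{2n}$ with $v_{j+1}$.
\end{proof}

\begin{thm}[The Sharp Constant]\label{thm:sa}
Let $T$ be a bounded self-adjoint operator on a separable Hilbert space $H$, and let $m(x)$ be the multiplicity function of its absolutely continuous part.
\begin{enumerate}
\item If finite rank projections $P_k$ tend strongly to $I$, then
$$\liminf_{k\to\infty}\rank(P_k)\,\|[T,P_k]\|\ge\frac14\int_\R m(x)\,dx .$$
\item Equality holds for some such sequence.
\end{enumerate}
\end{thm}

\begin{proof}
By the spectral theorem, $T$ is the direct sum of multiplication by $x$ on the spaces $L^2(\Sigma_i)$, where $\Sigma_i=\{m\ge i\}$, and on countably many spaces $L^2(\mu)$ with $\mu$ finite and singular. We have $\sum_i|\Sigma_i|=\int m$. After translating and rescaling, assume $\sigma(T)\subset[0,2\pi]$.

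(1) Fix $r,n\in\N$ and $0<\eta<1$. For $i\le r$, enlarge $L^2(\Sigma_i)$ to $L^2[0,2\pi]$. This extends $T$ to an operator $\tilde T$ for which $H$ is a reducing subspace; let $\Pi$ be the projection onto $H$. Let $G$ project onto the span of the functions $e^{ijx}$, $j<0$, in these $r$ summands. Then
$$\Delta=e^{in\tilde T}Ge^{-in\tilde T}-G$$
projects onto the span of those with $0\le j<n$.

The non-zero eigenvalues of $\Pi\Delta\Pi$ are those of $\Delta\Pi\Delta$, which is the direct sum of the $n\times n$ Toeplitz matrices with symbols $1_{\Sigma_1},\ldots,1_{\Sigma_r}$. Let $\kappa_n$ be the number of them that exceed $1-\eta$. Since $P_k\Delta P_k\to\Pi\Delta\Pi$ in norm, for large $k$ there is a projection $p\le P_k$ of rank $\kappa_n$ with
$$P_kGP_k+(1-\eta)p\ \le\ P_k(G+\Delta)P_k\ \le\ P_k .$$

Add $(1-\eta)p$ to $P_kGP_k$ one rank at a time. By interlacing, each step moves the eigenvalues across non-overlapping subintervals of $[0,1]$ of total length $1-\eta$. Since $f'$ is symmetric about $\frac12$ and increases away from it, each step raises $\Tr f$ by at least
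$$\int_{\eta/2}^{1-\eta/2}f'(\lambda)\,d\lambda=\arcsin(1-\eta).$$
Monotonicity of eigenvalues and Lemma \ref{lem:angle}, with $K=n\tilde T$, now give
$$\liminf_k\rank(P_k)\,\|[T,P_k]\|\ge\frac{\kappa_n}{n}\arcsin(1-\eta).$$
By Theorem \ref{thm:szego}, $\kappa_n/n\to\sum_{i\le r}|\Sigma_i|/2\pi$. Let $n\to\infty$, then $\eta\to0$, then $r\to\infty$.

(2) By inner regularity and a diagonal argument, it suffices to treat a finite direct sum of spaces of two kinds: $L^2(\Sigma)$ with $\Sigma$ compact, and $L^2(\mu)$ with $\mu$ carried by a compact Lebesgue null set $\Sigma$. Fix $\gamma>1$. On each summand we construct projections $P_h$, tending strongly to $I$ as $h\to0$, with
\begin{equation}\label{eq:goal}
\|[T,P_h]\|\le\gamma h/4,\qquad\limsup_{h\to0}h\rank P_h\le|\Sigma|.
\end{equation}
Taking direct sums with a common $h$, and then letting $\gamma\to1$, finishes the proof.

For the second kind, let $P_h$ project onto the functions that are constant on each interval $[jh/2,(j+1)h/2)$. Then $P_h\to I$ strongly, the commutator has norm at most $h/4$, and only $o(1/h)$ of these intervals meet $\Sigma$.

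For the first kind we use a continuous form of Berg's vectors. Let
$$\varphi(x)=\frac{4\cos2\pi x}{\pi(1-16x^2)},\qquad
\hat\varphi(t)=\int\varphi(x)e^{-itx}\,dx=\cos(t/4)\,1_{[-2\pi,2\pi]}(t).$$
The $2\pi$-periodizations of $|\hat\varphi|^2$ and $|4\hat\varphi'|^2$ both equal $1$ almost everywhere. So the integer translates of $\varphi$ are orthonormal, and so are those of $4x\varphi(x)$. Define an isometry $V_h:l^2(\Z)\to L^2(\R)$ by $V_h\delta_j=h^{-1/2}\varphi(x/h-j)$, and put $\Lambda_h\delta_j=hj\delta_j$. For finitely supported $\xi$ we then have
\begin{equation}\label{eq:quarter}
\|xV_h\xi-V_h\Lambda_h\xi\|=\frac h4\|\xi\|.
\end{equation}
If $\hat g$ is supported in $[-\pi/h,\pi/h]$, then $\|V_h^*g\|^2=\frac1{2\pi}\int|\hat g(t)\hat\varphi(ht)|^2dt$. Since $\hat\varphi(0)=1$, it follows that $V_hV_h^*\to I$ strongly.

It remains to cut down to $\Sigma$. Put $M=\sup_x\sum_j|\varphi(x-j)|<\infty$, and choose $0<\eta<\int_{-1}^1|\varphi|$ with $1-M\eta\ge\gamma^{-2}$. Let
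$$a_j=\frac1h\int_\Sigma|\varphi(x/h-j)|\,dx,\qquad b_j=\frac1h\int_{\R\setminus\Sigma}|\varphi(x/h-j)|\,dx,$$
and $J_h=\{j:b_j\le\eta\}$. Let $P_h$ be the projection of $L^2(\Sigma)$ onto $1_\Sigma V_hl^2(J_h)$.

If $j\in J_h$, then $hj$ is within $h$ of the compact set $\Sigma$. This gives the rank bound in \eqref{eq:goal}. For $\xi\in l^2(J_h)$, the Cauchy--Schwarz inequality gives
$$\|1_{\R\setminus\Sigma}V_h\xi\|^2\le M\sum_jb_j|\xi_j|^2\le M\eta\|\xi\|^2,$$
so $\|\xi\|\le\gamma\|1_\Sigma V_h\xi\|$. As $\Lambda_h$ preserves $l^2(J_h)$, \eqref{eq:quarter} gives the commutator bound.

Finally, let $g\in L^2(\Sigma)$ be bounded. Since $|\varphi(x)|=O((1+x^2)^{-1})$, there are constants $C_1,C_2$, independent of $h$, such that
\begin{align*}
\sum_{j\notin J_h}|\langle g,V_h\delta_j\rangle|^2
&\le\|g\|_\infty^2\,h\sum_{j\notin J_h}a_j^2\le C_1h\sum_ja_jb_j\\
&\le C_2\int_\Sigma\int_{\R\setminus\Sigma}\frac{h\,dy\,dx}{h^2+(x-y)^2}.
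\end{align*}
This tends to $0$ because the Poisson kernel is an approximate identity in $L^1(\R)$. So the distance from $g$ to $V_hl^2(J_h)$ tends to $0$. Multiplying by $1_\Sigma$ shows that $P_hg\to g$.
\end{proof}

\begin{rem}
Let $T=cU+\bar cU^*+v$, where $c\ne0$ and $v$ is real and periodic. This is the self-adjoint case of \cite[Theorem 8.5]{brown}. By Floquet theory the spectrum is absolutely continuous of multiplicity two, so the optimal constant is $|\sigma(T)|/2>0$. For $T=U+U^*$, the commutator bound $2\pi/(\rank P+1)$ obtained there can be replaced by $(2+o(1))/\rank P$ along a suitable sequence, and the constant $2$ cannot be lowered.
\end{rem}

\end{document}
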